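# Regularity Determines When Geodesic Gaussian Kernel Matrices Are Positive Definite

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the geodesic Gaussian kernel $e^{-\lambda\rho(x,y)^2}$ has a positive definite kernel matrix on $n$ random points of a $d$-dimensional space. Feragen and Hauberg posed this question as an open problem at COLT 2016. The answer depends on the regularity of the distance $\rho$. The threshold for $\lambda$ has order $n^{8/(3d)}$ for general metric spaces, $n^{2/d}/\log n$ for Riemannian metrics with a large but finite number of derivatives, and $n^{(2-1/s)/d}$ for metrics of Gevrey order $s>1$. Each bound holds throughout its class and is attained in it. We also prove a converse for individual metrics: positive semidefiniteness at $\lambda\le n^{2/d-\varepsilon}$ forces a $C^5$ metric to be infinitely differentiable in harmonic coordinates. Hence the usual bandwidths of nonparametric regression are unavailable on every such manifold of finite smoothness.

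## 1 Introduction

Many kinds of data, e.g., shapes, covariance descriptors and trees, come with a distance $\rho$ instead of linear coordinates. A common way of applying support vector machines, kernel PCA or Gaussian process regression to such data is to use the *geodesic Gaussian kernel*
$$k_\lambda(x,y)=\exp(-\lambda\rho(x,y)^2).$$
These methods need a positive semidefinite kernel. On a complete Riemannian manifold, however, $k_\lambda$ has this property for all $\lambda>0$ only if the manifold is Euclidean [FLH15, JHS+15].

A training algorithm sees only the kernel matrix $\mathbf K_\lambda=[k_\lambda(x_i,x_j)]_{i,j\le n}$ of its sample. Feragen and Hauberg [FH16] observed that this matrix is often positive definite over a wide range of useful bandwidths. They asked how the probability of this event depends on the geometry of the space and the spread of the sample. Diagonal dominance gives positivity for very large $\lambda$. It fails once some point has two others well within the bandwidth $\lambda^{-1/2}$, so in dimension $d$ it cannot go below $\lambda\asymp n^{3/d}$. At that scale almost every sample point is isolated.

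In this work, we solve the problem for a scale of spaces running from arbitrary metric spaces to Gevrey manifolds. Specifically, for each class we find the order of the smallest $\Lambda_n$ for which an i.i.d. sample satisfies, with high probability,
$$\mathbf K_\lambda\succ0\qquad\text{for all }\lambda\ge\Lambda_n. \tag{1}$$
The dimension is fixed throughout.

### 1.1 Overview of Our Contributions

- On every metric space with $\mu(B(x,r))\le Ar^d$, we show that (1) fails with probability $O(A^3n^4\Lambda_n^{-3d/2})$. This is sharp on every non-Euclidean normed space (Theorem 2).
- On closed Riemannian manifolds, we prove (1) with $\Lambda_n=O(n^{2/d}/(\nu\log n))$ for $C^\nu$ metrics with $\nu\ge\nu_d$, with $\Lambda_n=o(n^{2/d}/\log n)$ for $C^\infty$ metrics, and with $\Lambda_n=O(n^{(2-1/s)/d})$ for metrics of Gevrey order $s>1$ (Theorem 6).
- We prove that all three bounds are optimal on every closed manifold of dimension at least two, and that the metrics attaining them are dense (Theorem 7).
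- We show that the exponent $2/d$ cannot be lowered for *any* $C^5$ metric, unless the metric is $C^\infty$ in harmonic coordinates (Theorem 8).

### 1.2 Related Work

One line of work studies $k_\lambda$ on the whole space. It is indefinite for every $\lambda$ on the circle, spheres and Grassmannians [DMO23], on closed manifolds that are not simply connected [Li23], and on compact and many noncompact symmetric spaces [DMOS23]. These results do not address random samples, and Li [Li23] asks for a quantitative description of the scale at which positivity is lost. For finite samples, the general guarantee we know from the literature is diagonal dominance [CGB21, DMO23].

For the Euclidean Gaussian kernel, classical bounds on the smallest eigenvalue are exponentially small in the inverse square of the minimum separation [NW91, Wen05]. Random points have separation about $n^{-2/d}$, which makes those bounds too weak here. Lemma 5 replaces the separation by the typical spacing $n^{-1/d}$.

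Several of our tools have earlier forms. A kernel that reproduces itself under integration is its own feature map, as used for Gegenbauer kernels in [HZA22]. Lemma 3 uses an approximate version of this property, obtained by a contour shift familiar from Bergman kernel asymptotics [BBS08]. Its conclusion is a local relative of the positivity theorem of [CD99]. The proof of Theorem 8 uses two standard objects of integral geometry, the ray transform and the Saint-Venant operator [Sha94].

## 2 Preliminaries

**Notations.** The points $x_1,\dots,x_n$ are i.i.d. with law $\mu$. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients; this norm is submultiplicative. Constants $c,C>0$ may change between occurrences and never depend on $n$ or $\lambda$.

### 2.1 Entrywise Products

**Lemma 1.** *(a) If $\mathbf K_\lambda\succeq0$, then $\mathbf K_{j\lambda}\succeq0$ for every integer $j\ge1$. (b) If $\mathbf A\succeq-\eta\mathbf I$ and $\mathbf G\succeq\gamma\mathbf I$ have unit diagonals, where $\eta,\gamma\ge0$, then $\mathbf A\circ\mathbf G\succeq(\gamma-\eta)\mathbf I$.*

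Both parts follow from the Schur product theorem. For (b), expand $(\mathbf A+\eta\mathbf I)\circ(\mathbf G-\gamma\mathbf I)\succeq0$.

### 2.2 The Euclidean Gaussian Kernel

For points of $\mathbb R^N$, let $\mathbf G_\beta=[e^{-\beta|x_i-x_j|^2}]$, and let $\mathcal H_\beta$ be the reproducing kernel Hilbert space of this kernel. For any choice of origin and orthonormal axes, multi-index $\alpha$, and $f\in\mathcal H_\beta$,
$$\big\|x^\alpha e^{-\beta|x|^2}\big\|_{\mathcal H_\beta}^2=\frac{\alpha!}{(2\beta)^{|\alpha|}},\qquad \Big|\sum_iu_if(x_i)\Big|\le\|f\|_{\mathcal H_\beta}\sqrt{u^\top\mathbf G_\beta u}. \tag{2}$$

### 2.3 Manifolds and Regularity Classes

Outside Section 3.1 and Appendix A we make the following assumption.

**Assumption 1.** $M$ is a closed connected real-analytic $d$-dimensional submanifold of $\mathbb R^N$. The law $\mu$ has a bounded density with respect to surface measure, and $\rho$ is the geodesic distance of a Riemannian metric $g$ on $M$.

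Every closed smooth manifold has such an embedding, and $g$ need not be related to it. The metric is *Gevrey of order $s$* if $|\partial^\alpha g_{ij}|\le C^{|\alpha|+1}(|\alpha|!)^s$ locally in analytic charts.

Near the diagonal, $\rho(x,y)^2=|\exp_x^{-1}y|_g^2$. This function is $C^{\nu-1}$ when $g$ is $C^\nu$ with $\nu\ge3$. It is Gevrey of order $s$ when $g$ is, since Gevrey classes are preserved by composition, inversion and solution of differential equations [Kom79, Kom80].

We fix $\theta>0$ with $4\theta|x-y|^2\le\rho(x,y)^2$ on $M$.

## 3 Positive Definiteness on Random Samples

### 3.1 Warm-up: Arbitrary Metric Spaces

Any three points of a metric space embed isometrically in the plane, so a negative eigenvalue needs four points. In the worst case, the threshold is the scale at which four sample points first fall within one bandwidth.

**Theorem 2 (General metric spaces).**

*(a) Let $\mu$ be a Borel probability measure on a separable metric space with $\mu(B(x,r))\le Ar^d$ for all $x,r$, where $d>0$. Then*
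$$\Pr[\mathbf K_\lambda\succ0\text{ for all }\lambda\ge\Lambda]\ \ge\ 1-C(d)\,A^3n^4\Lambda^{-3d/2}.$$

*(b) Let $\rho$ come from a norm on $\mathbb R^d$ that is not induced by an inner product, and let $\mu$ have a density bounded below on some ball. For large $n$ and every $\lambda\ge n^{2/d}$,*
$$\Pr[\mathbf K_\lambda\succeq0]\le\exp(-c\,n^4\lambda^{-3d/2}).$$

We prove this in Appendix A.

### 3.2 Approximate Feature Maps on Manifolds

On a manifold, the squared distance is a small perturbation of a quadratic form at short range. Such a perturbation creates very little negativity.

**Lemma 3 (Local feature map).** *There are $\eta_0,b,T_0>0$, depending only on $d$, with the following property. Let $\Theta$ be a real polynomial with $\Theta(x,y)=\Theta(y,x)$ and $\Theta(x,0)=0$. Suppose that $\|\partial_x\partial_y\Theta-2\mathbf I\|_{\rm op}\le\eta_0$ for all $x,y\in\mathbb C^d$ with $\|x\|_\infty,\|y\|_\infty\le2$. Then, for $T\ge T_0$, the kernel $e^{T\Theta}$ is uniformly within $e^{-T}$ of a Hermitian positive semidefinite kernel on $[-b,b]^d$.*

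*Proof Sketch.* We set aside the factor $e^{Tx\cdot y}$ and use the remaining kernel as its own feature map. This reproduces it up to a holomorphic factor close to one. After truncation of the Taylor series, the factor $e^{Tx\cdot y}$ absorbs the discrepancy. ∎

Applying the lemma to Taylor polynomials of the squared distance gives a deterministic bound.

**Lemma 4 (Almost positivity).** *Let $\mathbf A_\lambda=[\exp(-\lambda\rho(x_i,x_j)^2+\theta\lambda|x_i-x_j|^2)]$. For all $\lambda\ge\lambda_0$ and any $n$ points of $M$, we have $\mathbf A_\lambda\succeq-n\,\eta(\lambda)\mathbf I$, where*
$$\eta(\lambda)=\begin{cases}\lambda^{-\nu/4}&\text{if }g\text{ is }C^\nu,\ \nu\ge10,\\ \exp(-c\lambda^{1/(2s-1)})&\text{if }g\text{ is Gevrey of order }s>1.\end{cases}$$

Both lemmas are proved in Appendix B.

### 3.3 The Smallest Eigenvalue on Random Points

Choose $A,r_0>0$ so that, for each $z\in M$, the orthogonal projection of $\mu|_{\{|x-z|\le r_0\}}$ to the tangent plane at $z$ has density at most $A$. Put $\omega=(An)^{1/d}$.

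**Lemma 5.** *There is $C_d\ge2$, depending only on $d$, such that the following holds for $\log n\le L\le c\,\omega$. With probability $1-O(1/n)$, we have $\mathbf G_\beta\succeq e^{-C_dL}\mathbf I$ for all $\beta\ge\omega^2/L$.*

*Proof Sketch.* For each sample point we construct a polynomial of degree $O(L)$ that equals one there and vanishes at all nearby sample points. Hall's theorem splits most of these neighbors into separated sets whose interpolation degrees form a geometric series. The remaining neighbors are removed by linear factors. Appendix C has the full proof. ∎

### 3.4 Main Theorem

**Theorem 6 (Riemannian manifolds).** *There is $\nu_d$, depending only on $d$, such that (1) holds with probability $1-O(1/n)$ in each of the following cases.*

1. *$g$ is $C^\nu$ with $\nu\ge\nu_d$, and $\Lambda_n=Cn^{2/d}/(\nu\log n)$. The constant $C$ depends only on $d,A,\theta$.*
2. *$g$ is $C^\infty$, and $\Lambda_n=\varepsilon n^{2/d}/\log n$ for any fixed $\varepsilon>0$.*
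3. *$g$ is Gevrey of order $s>1$, and $\Lambda_n=Cn^{(2-1/s)/d}$.*

*Proof.* We have $\mathbf K_\lambda=\mathbf A_\lambda\circ\mathbf G_{\theta\lambda}$. By Lemmas 1, 4 and 5, with probability $1-O(1/n)$,
$$\mathbf K_\lambda\succeq\big(e^{-C_dL}-n\,\eta(\lambda)\big)\mathbf I\qquad\text{for all }\lambda\ge\Lambda_n:=\omega^2/(\theta L).$$

In case 1, take $\nu_d=8dC_d$ and $L=(\nu/\nu_d)\log n$. Then $e^{-C_dL}=n^{-\nu/(8d)}$. For large $n$ we have $\Lambda_n\ge n^{1/d}$, so $n\eta(\lambda)\le n^{1-\nu/(4d)}$. This is the smaller term because $\nu\ge16d$. Case 2 follows by taking $\nu$ large.

In case 3, take $L=c_1n^{1/(sd)}$ with $c_1$ small. Then $\Lambda_n\ge n^{(2-1/s)/d}$, so $n\eta(\lambda)\le n\exp(-cn^{1/(sd)})$ with $c$ independent of $c_1$. It suffices to have $C_dc_1<c$. ∎

## 4 Lower Bounds

In this section $d\ge2$, and the density of $\mu$ is also bounded away from zero.

### 4.1 Optimality in Each Class

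**Theorem 7 (Matching lower bounds).** *Let $g_0$ be any analytic metric on $M$. In each case below there is a metric $g$ such that, with probability tending to one, $\mathbf K_\lambda$ has a negative eigenvalue for every $0<\lambda\le\Lambda_n$.*

1. *$g$ is $C^\nu$, and $\Lambda_n=cn^{2/d}/(\nu\log n)$, where $c$ is independent of $\nu\ge2$.*
2. *$g$ is $C^\infty$, and $\Lambda_n=\varepsilon_nn^{2/d}/\log n$ for any prescribed positive sequence $\varepsilon_n\to0$.*
3. *$g$ is Gevrey of order $s>1$, and $\Lambda_n=cn^{(2-1/s)/d}$.*

*The metric $g$ can be taken arbitrarily close to $g_0$, in $C^\nu$ in case 1 and in $C^\infty$ otherwise.*

*Proof Sketch.* We enlarge the metric slightly on a sequence of small balls. Seen from a nearby sample point, each ball casts a shadow in which distances increase. Positive semidefiniteness would force the kernel values in the shadow to agree with the polynomial extrapolation of those outside it, and they do not. See Appendix D. ∎

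### 4.2 Every Metric of Finite Smoothness

Theorem 7 constructs particular metrics. The next result applies to a given one.

**Theorem 8 (Positivity forces smoothness).** *Let $g$ be $C^5$. Suppose there are $\varepsilon>0$ and $0<\lambda_n\le n^{2/d-\varepsilon}$ with $\liminf_n\Pr[\mathbf K_{\lambda_n}\succeq0]>0$. Then $g$ is $C^\infty$ in harmonic coordinates.*

*Proof Sketch.* Between the sample spacing and the bandwidth, the kernel is a polynomial minus a multiple of the ray transform of $g$, up to a small error. The quadratic form of this transform vanishes on finite differences along a line. Positivity then makes its cross terms between two lines small. These cross terms are derivatives of the curvature, so $g$ gains regularity, and the gain can be iterated. See Appendix E. ∎

## 5 Application to Bandwidth Selection

A kernel generalizes only if a typical point has sample points within its bandwidth. Their expected number is of order $n\lambda^{-d/2}$, and Table 1 gives this number at each threshold.

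**Table 1.** Guarantees for positive definiteness. The last four rows are optimal for their classes.

| Class | Threshold $\Lambda_n$ | Points per bandwidth |
|---|---|---|
| Diagonal dominance, at best | $n^{3/d}$ | $n^{-1/2}$ |
| Metric spaces | $n^{8/(3d)}$ | $n^{-1/3}$ |
| $C^\nu$ metrics, $\nu\ge\nu_d$ | $n^{2/d}/(\nu\log n)$ | $(\nu\log n)^{d/2}$ |
| $C^\infty$ metrics | $o(n^{2/d}/\log n)$ | $\gg(\log n)^{d/2}$ |
| Gevrey order $s>1$ | $n^{(2-1/s)/d}$ | $n^{1/(2s)}$ |

For Euclidean regression with a target of smoothness $\alpha>0$, the standard choice is $\lambda\asymp n^{2/(2\alpha+d)}$ [ES13]. By Theorem 6, this choice gives a positive definite matrix with high probability on every Gevrey manifold of order $s$ when $\alpha<d/(4s-2)$. Now let $g$ be $C^5$ but not smooth in harmonic coordinates. By Theorem 8, for every $\alpha>0$ the same choice gives a negative eigenvalue with probability tending to one along a subsequence of sample sizes.

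## 6 Conclusion

We found optimal thresholds for positive definiteness of geodesic Gaussian kernel matrices on metric spaces and on $C^\nu$, smooth and Gevrey manifolds. For an individual metric of finite smoothness, our lower bound determines the exponent along a subsequence, but not the logarithmic factor. We leave open the sharp threshold for $\nu<\nu_d$, and whether the hypothesis of Theorem 8 forces Gevrey regularity.

## A General Metric Spaces

*Proof of Theorem 2(a).* Rescale distances so that $\Lambda=1$. A ball of radius $r$ then has mass at most $pr^d/n$, where $p=nA\Lambda^{-d/2}$ in the original units. We must bound the failure probability by $C(d)np^3$, so we may assume $p\le1$. The sample points are almost surely distinct. For a large constant $R=R(d)\ge4$, consider two conditions.

- **(E1)** For no integer $j\ge0$ can four sample points be joined by a tree with two edges of length at most $R2^{-j}$ and a third of length at most $R2^j$.
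- **(E2)** For every integer $t\ge1$, each sample point has fewer than $m_t=\lceil e^2t^d\rceil$ others within distance $t$.

By union bounds, (E1) fails with probability at most $Cnp^3R^{3d}\sum_j2^{-jd}$, and (E2) fails with probability at most $\sum_tn(pt^d)^{m_t}/m_t!\le np^3\sum_te^{-m_t}$. Both conditions persist when all distances are scaled up. It therefore suffices to show that they imply $\mathbf K:=\mathbf K_1\succ0$.

Join points at distance at most $R$, and call the components *clusters*. By (E1) with $j=0$, a cluster $S$ has at most three points, so it embeds in the plane. Thus $\|u\|_K=(u^\top\mathbf Ku)^{1/2}$ is a norm on vectors supported on $S$. For $z\in S$, apply (2) to
$$f(w)=e^{-|w-z|^2}\prod_{y\in S\setminus z}\Big(1-\frac{\langle w-z,y-z\rangle}{|y-z|^2}\Big).$$
This gives
$$|u_z|\le C\|u\|_K\prod_{y\in S\setminus z}\max\{1,1/\rho(y,z)\}. \tag{3}$$

Let $S,S'$ be clusters at distance $D>R$. Their union has diameter at most $5D$. It contains at most one pair at distance below $1/D$. Indeed, two such pairs extend to a tree on four points that violates (E1) when $5D\le R2^j<10D$. We may assume that $S'$ contains no such pair.

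Let $u,v$ be supported on $S,S'$. By (3), $\|v\|_1\le CD^2\|v\|_K$, and the same holds for $u$ if $S$ has no close pair. Otherwise let $x,y\in S$ have distance $t<1/D$. By (3), $|u_y|\le CD\|u\|_K/t$, and the coefficient of a third point is at most $CD^2\|u\|_K$. Since $|(\mathbf Ku)_x|\le\|u\|_K$, we also get $|u_x+u_y|\le CD^2\|u\|_K$. Finally, $|k_1(x,w)-k_1(y,w)|\le2tDe^{-D^2}$ for $w\in S'$. In both cases,
$$|u^\top\mathbf Kv|\le CD^4e^{-D^2}\|u\|_K\|v\|_K.$$
For fixed $S$, condition (E2) bounds the sum of these factors over all $S'$ by $C\sum_{t>R}m_tt^4e^{-(t-1)^2}$. This is at most $1/2$ for large $R$. Hence $\mathbf K$ dominates half of its block diagonal, which is positive definite. ∎

*Proof of Theorem 2(b).* The parallelogram law fails for some $a,b$. Replacing $(a,b)$ by $(a+b,a-b)$ if necessary, we have $\|a+b\|^2+\|a-b\|^2>2\|a\|^2+2\|b\|^2$. On a small dilate of the points $0,a,a+b,b$, the vector $(1,-1,1,-1)$ then has negative quadratic form for $k_1$. This persists when the four points range over four small disjoint balls.

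Scale these balls by $\lambda^{-1/2}$, and pack $c\lambda^{d/2}$ disjoint translates of the configuration into the region where the density is bounded below. Splitting the sample into four groups shows that a given translate has all four balls occupied with probability at least $c(n\lambda^{-d/2})^4$. Multinomial counts are negatively associated [JP83], so the probability that no translate is fully occupied is at most the product of the individual probabilities. This product is at most $\exp(-cn^4\lambda^{-3d/2})$. ∎

## B Approximate Feature Maps

### B.1 Proof of Lemma 3

Put $\Theta_1=\Theta-x\cdot y$. For $u=(p,q)\in Q=[-1,1]^{2d}$ write $w=p+iq$ and $w^*=p-iq$, and define
$$\Gamma(x,y)=\Big(\frac T\pi\Big)^d\int_Qe^{T\Theta_1(x,w^*)}\,e^{T\Theta_1(w,y)}\,e^{-T\Theta_1(w,w^*)}\,du.$$
For real $x$ we have $\Theta_1(x,w^*)=\overline{\Theta_1(w,x)}$, and $\Theta_1(w,w^*)$ is real. So $\Gamma$ is Hermitian positive semidefinite on $\mathbb R^d$.

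**Approximate reproduction.** Let $x,y\in\mathbb C^d$ satisfy $\|x\|_\infty,\|y\|_\infty\le b_1$, for a small $b_1=b_1(d)$. Then
$$a(x,y):=\Gamma(x,y)e^{-T\Theta_1(x,y)}=\Big(\frac T\pi\Big)^d\int_Qe^{-T\Phi(u)}du,\qquad\Phi=(w-x)^\top\mathbf B\,(w^*-y).$$
Here $\mathbf B$ is the average of $\partial_x\partial_y\Theta_1$ over $[x,w]\times[y,w^*]$, so $\|\mathbf B-\mathbf I\|_{\rm op}\le\eta_0\le1/4$.

The function $\Phi$ is a polynomial in $u$. For $\tau\in[0,1]$, translating $u$ by $\tau\zeta$, where $\zeta=(\frac{x+y}2,\frac{x-y}{2i})$, replaces $(w,w^*)$ by $(w+\tau x,w^*+\tau y)$. By the divergence theorem, the $\tau$-derivative of $\int_Qe^{-T\Phi(u+\tau\zeta)}du$ is an integral over $\partial Q$. There $|w|\ge1$, so $\operatorname{Re}\Phi(u+\tau\zeta)\ge1/2$ for small $b_1$. Passing from $\tau=0$ to $\tau=1$ therefore changes the integral by $O(e^{-T/2})$.

At $\tau=1$ we have $|\Phi-|w|^2|\le\eta_0|w|^2$, and hence
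$$|e^{-T\Phi}-e^{-T|w|^2}|\le e^{-T(1-\eta_0)|w|^2}-e^{-T|w|^2}.$$
Integration gives $|a-1|\le(1-\eta_0)^{-d}-1+o(1)$ as $T\to\infty$, uniformly. We choose $\eta_0,T_0$ so that $|1/a-1|\le4^{-d}$. By Cauchy's estimates,
$$\frac1{a(x,y)}=1+\sum_{\alpha,\beta}c_{\alpha\beta}x^\alpha y^\beta,\qquad|c_{\alpha\beta}|\le4^{-d}b_1^{-|\alpha|-|\beta|},\qquad c_{\alpha\beta}=\overline{c_{\beta\alpha}}.$$

**Absorbing the factor $1/a$.** We have $e^{T\Theta}=\Gamma H$, where $H=e^{Tx\cdot y}/a$. Let $e_\gamma(x)=T^{|\gamma|/2}x^\gamma/\sqrt{\gamma!}$, so that $e^{Tx\cdot y}=\sum_\gamma e_\gamma(x)e_\gamma(y)$. Put $D=\lfloor Tb_1^2/4\rfloor$.

In the basis $(e_\gamma)_{|\gamma|\le D}$, multiplication by $x_j$ followed by truncation at degree $D$ is a weighted shift $\mathbf S_j$ of norm at most $\sqrt{D/T}\le b_1/2$. Let $H_D$ be the Taylor series of $H$ truncated at degree $D$ in each of $x$ and $y$. Its coefficient matrix in this basis is
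$$\mathbf I+\sum_{\alpha,\beta}c_{\alpha\beta}\mathbf S^\alpha(\mathbf S^\beta)^\top.$$
The sum is Hermitian and has norm at most $4^{-d}\sum_{\alpha,\beta}2^{-|\alpha|-|\beta|}=1$. Thus $H_D$ is positive semidefinite, and so is $\Gamma H_D$.

On the polydisc of radius $b_1$ we have $|H|\le2e^{dT}$ and $|\Gamma|\le2e^{2dT}$. For $\|x\|_\infty,\|y\|_\infty\le b<b_1/2$, Cauchy's estimates give
$$|e^{T\Theta}-\Gamma H_D|\le4^{d+1}e^{3dT}(2b/b_1)^{Tb_1^2/4}.$$
This is at most $e^{-T}$ when $b=b(d)$ is small. ∎

### B.2 Proof of Lemma 4

Put $\psi=\rho^2-2\theta|x-y|^2\ge\rho^2/2$ and $\mathbf K'=[e^{-\lambda\psi(x_i,x_j)}]$. Then $\mathbf A_\lambda=\mathbf K'\circ\mathbf G_{\theta\lambda}$.

**One chart.** Around $z\in M$, choose centered analytic coordinates in which the quadratic part of $\psi$ is $|x-y|^2$. A finite atlas and bounded linear changes suffice, so all bounds are uniform in $z$. Let $\psi_m$ be the Taylor polynomial of $\psi$ of degree $m-1$ at $(0,0)$. For a scale $\sigma$, let $E$ bound $|\psi-\psi_m|$ on $[-\sigma,\sigma]^{2d}$, and set
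$$T=\lambda\sigma^2,\qquad\Theta(x,y)=\sigma^{-2}\big[\psi_m(\sigma x,0)+\psi_m(0,\sigma y)-\psi_m(\sigma x,\sigma y)\big].$$

- In the $C^\nu$ case, take $m=\nu-1$ and $\sigma=\lambda^{-2/5}$. Then $\partial_x\partial_y\Theta=2\mathbf I+O(\sigma)$, $T=\lambda^{1/5}$, and $\lambda E=O(\lambda^{(7-2\nu)/5})=o(\lambda^{-\nu/4})$.
- In the Gevrey case, take $m=\lceil\lambda^{1/(2s-1)}\rceil$ and $\sigma=c_0m^{1-s}$. For $1\le j<m$, the part of $\partial_x\partial_y\Theta$ of degree $j$ is at most $C(C\sigma)^j(j!)^{s-1}\le C(Cc_0)^j$ on the polydisc of radius 2. Likewise $E\le C(Cc_0)^m$. For small $c_0$, the hypothesis of Lemma 3 holds, $E\le Ce^{-m}$, and $T\ge cm$.

We have $e^{-\lambda\psi_m(\sigma x,\sigma y)}=F(x)F(y)e^{T\Theta(x,y)}$, where $F(x)=e^{-\lambda\psi_m(\sigma x,0)}\le e^{\lambda E}\le e$. By Lemma 3, $e^{-\lambda\psi}$ is within $\delta=C(e^{-T}+\lambda E)$ of a positive semidefinite kernel on $\{x\in M:|x-z|\le r\}$, where $r=c\sigma$.

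**Gluing.** For $p\in\mathbb R^N$, let $\phi_p(x)$ be proportional to $e^{-2\theta\lambda|x-p|^2}$, normalized so that
$$\int\phi_p(x)\phi_p(y)\,dp=e^{-\theta\lambda|x-y|^2}.$$
Replace $\phi_p$ by $\tilde\phi_p=\phi_p\mathbf 1_{\{|x-p|\le r/2\}}$. By the Gaussian tail bound, this changes $\mathbf G_{\theta\lambda}$ to a matrix $\tilde{\mathbf G}$ whose entries differ by at most $Ce^{-cT}$.

For $u\in\mathbb R^n$, the vector $u_p=(u_i\tilde\phi_p(x_i))_i$ is supported on points within distance $r$ of one another. Hence
$$u^\top(\mathbf K'\circ\tilde{\mathbf G})u=\int u_p^\top\mathbf K'u_p\,dp\ge-n\delta\int|u_p|^2dp\ge-n\delta|u|^2.$$
The entries of $\mathbf K'$ lie in $[0,1]$, so $\mathbf A_\lambda\succeq-Cn(e^{-cT}+\lambda E)\mathbf I$. The two choices of parameters give the lemma. ∎

## C The Smallest Eigenvalue on Random Points

In this appendix, constants written $C$ depend only on $d$.

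**Lemma 9.** *Let $Y\subset[-1,1]^d$ contain $0$ and be $\delta$-separated in $\ell_\infty$, with $\delta\le1$. There is a polynomial $P$ with $P(0)=1$, $P=0$ on $Y\setminus\{0\}$, and $\deg P+\log\|P\|_1\le C/\delta$.*

*Proof.* The substitution $t_j=2\arctan x_j$ maps $Y$ to a $\delta$-separated subset of $[-\pi/2,\pi/2]^d$. On $[-\pi,\pi]^d$, the normalized Fejér kernel satisfies
$$F(t)=\prod_j\Big(\frac{\sin(mt_j/2)}{m\sin(t_j/2)}\Big)^2\le\prod_j\min\Big\{1,\frac{\pi^2}{m^2t_j^2}\Big\}.$$
Summing over a grid of side $\delta/2$ bounds the off-diagonal row sums of its interpolation matrix by $(1+C/(m\delta)^2)^d-1$. This is at most $1/2$ for some $m\le C/\delta$. So a combination of translates of $F$ takes the required values, and its Fourier coefficients have $\ell_1$ norm at most 2.

Multiply this combination by $\prod_j(1+x_j^2)^m$. The identity $e^{ilt}(1+x^2)^m=(1+ix)^{m+l}(1-ix)^{m-l}$ shows that the product is a polynomial of degree at most $2dm$ and norm at most $2\cdot4^{dm}$. ∎

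Consider the tree of dyadic subcubes of $[-1,1]^d$ down to side $2/q$, where $q$ is a power of two. A *subtree* is a possibly empty set $\tau$ of cubes closed under taking ancestors. Listing the children of each node shows that there are at most $2^{2^dl}$ subtrees of size $l$. For a finite set $S$, let $N(\tau)$ count its points in the cubes of $\tau$ that have side $2/q$. The *excess* of $S$ is $X=\max_\tau(N(\tau)-|\tau|)\ge0$.

**Lemma 10.** *If $S\subset\{1/2\le|x|\le1\}$ has excess $X$, there is a polynomial with $P(0)=1$, $P=0$ on $S$, and $\deg P+\log\|P\|_1\le C(q+X)$.*

*Proof.* The cubes meeting a subset $S'\subset S$ form a subtree $\tau$ with $|S'|\le N(\tau)\le|\tau|+X$. By the defect form of Hall's theorem, all but at most $X$ points can be assigned to distinct cubes containing them.

Split the cubes at depth $i$ into $2^d$ classes by the parities of their positions. The points assigned to one class, together with $0$, are $2^{-i}/(2\sqrt d)$-separated. Apply Lemma 9 to each class and multiply the polynomials. The total cost is at most $C\sum_{2^i\le q}2^i\le Cq$. For each unassigned point $y$, multiply by $1-\langle x,y\rangle/|y|^2$. ∎

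*Proof of Lemma 5.* Let $t=C_1L$, with $C_1\ge2$ chosen below, and let $R=t/\omega\le r_0$. Condition on $x_i=z$. Let $\xi(x)\in\mathbb R^d$ be the tangential projection of $(x-z)/R$. For $j\ge0$, let $S_j$ consist of the points $2^j\xi(x)$, where $x$ runs over the sample points with $|x-z|\le R$ and $2^{-j-1}<|\xi(x)|\le2^{-j}$. Almost surely, these sets account for all other sample points within distance $R$.

Put $\vartheta_j=2^d+2+j/4$ and $J=\lfloor2\log_2t\rfloor$.

- For $j\le J$, let $q_j$ be the least power of two that is at least $2e^{\vartheta_0}t2^{-j/2}$, and let $X_j$ be the excess of $S_j$. A cube of side $2/q_j$ contains at most $(2t2^{-j}/q_j)^d\le e^{-\vartheta_j}$ points of $S_j$ in expectation.
- For $j>J$, put $q_j=0$ and $X_j=|S_j|$. Then $\mathbb EX_j\le(2t2^{-j})^d\le2^d2^{-j/2}$.

Counts $N_j$ of i.i.d. points in disjoint regions satisfy $\mathbb E\exp(\sum\vartheta_jN_j)\le\exp(\sum e^{\vartheta_j}\mathbb EN_j)$. Bounding each maximum over subtrees by a sum, we obtain
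$$\mathbb E\,e^{\sum_j\vartheta_jX_j}\le\prod_{j\le J}\sum_{l\ge0}\big(2^{2^d}e^{1-\vartheta_j}\big)^l\cdot\exp\Big(\sum_{j>J}2^d2^{-j/2}e^{\vartheta_j}\Big)\le C.$$
Thus $\sum_j(j+1)X_j\le4t$, except with probability $Ce^{-t}\le C/n^2$. We also have $\sum_j(j+1)q_j\le Ct$.

Take $P_j$ from Lemma 10 for $j\le J$, and use only linear factors for $j>J$. Then $P(\xi)=\prod_jP_j(2^j\xi)$ satisfies $\deg P\le C_2t$ and $\|P\|_1\le e^{C_2t}$, where $C_2$ does not depend on $C_1$. Choose $C_1=C_2+2$, and put
$$f_i(x)=P(\xi(x))e^{-\beta|x-z|^2}.$$
Since $\beta R^2\ge C_1t\ge\deg P$, equation (2) gives $\|f_i\|_{\mathcal H_\beta}\le e^{C_2t}$. The function $f_i$ equals one at $x_i$ and vanishes at the other sample points within distance $R$. If $|x-z|=yR$ with $y\ge1$, then
$$|f_i(x)|\le(ey)^{C_2t}e^{-C_1ty^2}\le e^{-2t}\le1/(2n).$$

With probability $1-O(1/n)$, such functions exist for all $i$ and all $\beta\ge\omega^2/L$. Given $u$, choose $i$ maximizing $|u_i|$. By (2),
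$$\frac{|u|}{2\sqrt n}\le\Big|\sum_ju_jf_i(x_j)\Big|\le e^{C_2t}\sqrt{u^\top\mathbf G_\beta u}.$$
Since $L\ge\log n$, the lemma follows. ∎

## D Matching Lower Bounds

We use two published results.

- **Nets** [BEHW89]. For a class of VC dimension $V$ and fixed $\epsilon$, a sample of size $m\ge C_\epsilon V$ meets every set of probability at least $\epsilon$, except with probability $2e^{-c_\epsilon m}$.
- **Remez inequality** [BG73]. If $E$ is a measurable subset of a convex body $\Omega\subset\mathbb R^d$ and $\deg P\le D$, then $\sup_\Omega|P|\le(4d\,|\Omega|/|E|)^D\sup_E|P|$.

*Proof of Theorem 7.* Work in an analytic chart with $g_0(0)=\mathbf I$. For $j\ge j_0$, put $r_j=2^{-j}$ and $z_j=\sqrt{r_j}\,e_1$. The balls $B(z_j,100r_j)$ are disjoint when $j_0$ is large. Let $0\le\chi_j\le1$ be smooth, supported in $B(z_j,r_j)$, and equal to one on $B(z_j,r_j/2)$. For positive $a_j\to0$, define
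$$g=\Big(1+\sum_{j\ge j_0}a_j\chi_j\Big)^2g_0,\qquad D_j=\lceil\log(1/a_j)\rceil,\qquad n_j=\lceil C_3(D_j/r_j)^d\rceil.$$

We claim that there are constants $C_3,B$, independent of $a_j$ and $\chi_j$, with the following property. For $n\ge n_j$, with probability tending to one as $j\to\infty$,
$$\mathbf K_\lambda\not\succeq0\qquad\text{for all }0<\lambda\le D_j/(Br_j)^2. \tag{4}$$
We drop the index $j$ and use coordinates $x$ for the point $z_j+rx$. By Lemma 1(a), it suffices to treat $D/(2B^2)\le\lambda r^2\le D/B^2$. Let $\rho_0,k_0$ be the distance and kernel of $g_0$.

**Geometry.** Let $U,V,W$ be the balls of radius $1/10$ centered at $-10e_1$, $10e_1$ and $10e_1+5e_2$. The rescaled metrics $r^{-2}g_0$ converge smoothly to the Euclidean metric on bounded sets. So, for large $j$, the $g_0$-geodesics from $U$ to $W$, and those between points of $V\cup W$, avoid the perturbation. Since $g\ge g_0$, we have $\rho=\rho_0$ for these pairs.

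A curve from $U$ to $V$ that meets $B(0,1/4)$ has $g_0$-length at least $r/4$ in $\{\chi=1\}$. A curve that avoids this ball exceeds the $g_0$-distance between its endpoints by at least $cr$, as it does in the Euclidean limit. Therefore
$$\rho\ge\rho_0+car\qquad\text{on }U\times V. \tag{5}$$

**Extrapolation.** Each of the three balls contains at least $cC_3D^d$ sample points, with probability tending to one. Fix sample points $p\in U$ and $x_*\in V$.

The positivity sets of polynomials of degree at most $D$ have VC dimension at most $(D+1)^d$. For large $C_3$, with probability tending to one, the sample points in $W$ meet every such set that occupies a quarter of $W$. A polynomial bounded in absolute value by one at these points is then bounded by one on half of $W$. By the Remez inequality, it is bounded by $C^D$ on $B(0,12)$.

By duality, there is a vector $v$, supported on $x_*$ and the sample points in $W$, such that
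$$v_{x_*}=1,\qquad\|v\|_1\le C^D,\qquad\sum_xv_xP(x)=0\quad\text{whenever }\deg P\le D.$$

For fixed $B\ge24$ and large $j$, the function $\rho_0^2$ is holomorphic and bounded by $Cr^2B^2$ for complex $|x|,|y|\le B$. There $|k_0|\le e^{CD}$. On $B(0,12)$, the Taylor polynomial of $k_0$ of degree $D$ in $x$ therefore has error at most $2e^{CD}(12/B)^D$. The constants $C$ do not depend on $B$. For large $B$ we get
$$\Big|\sum_xv_xk_0(x,p)\Big|\le e^{-6D},\qquad|v^\top\mathbf K_\lambda v|\le e^{-6D},$$
where the second bound uses $\rho=\rho_0$ on $V\cup W$.

The number $(\mathbf K_\lambda v)_p$ differs from the first sum only in the term $x=x_*$. We have $\lambda\rho_0(x_*,p)^2\le D$. By (5), $\lambda(\rho^2-\rho_0^2)(x_*,p)\ge a\ge e^{-D}$ for large $j$. Hence
$$|(\mathbf K_\lambda v)_p|\ge\tfrac12e^{-2D}-e^{-6D}.$$
If $\mathbf K_\lambda\succeq0$, the Cauchy–Schwarz inequality would bound this number by $e^{-3D}$. This proves (4).

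**Choice of parameters.** In each case below, $D_j$ is nondecreasing and $D_{j+1}\le CD_j$. For $n_j\le n<n_{j+1}$, the range in (4) then contains all $\lambda\le cn^{2/d}/D_j$, and $j\le\log_2n$.

In cases 1 and 2, let the $\chi_j$ be rescalings of one bump function. In case 1, take $a_j=r_j^{\nu+1}$. Then $\|a_j\chi_j\|_{C^\nu}=O(r_j)$ and $D_j\le C\nu\log n$.

In case 2, take $a_j=r_j^{w_j}$, where $w_j$ increases to infinity, $w_{j+1}\le2w_j$, and $w_j\le(\sup_{n\ge2^j}\varepsilon_n)^{-1/2}$. The perturbation is smooth, and $c/D_j\ge\varepsilon_n/\log n$ for large $n$.

In case 3, put $m_j=\lceil r_j^{-1/(s-1)}\rceil$ and $a_j=e^{-sm_j}$. As in [Hör90, Section 1.3], let $\chi_j$ be the indicator of $B(z_j,3r_j/4)$ convolved with the uniform measures on centered cubes of sides $\ell_i=c(m_j+i)^{-s}$, $i\ge1$. For small $c$ we have $\sum_i\ell_i\le r_j/(4\sqrt d)$, so the support conditions hold. Placing one derivative on each of the first $l=|\alpha|$ factors gives
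$$|\partial^\alpha(a_j\chi_j)|\le a_j\prod_{i\le l}\frac2{\ell_i}\le a_jC^l\Big(\frac{(m_j+l)!}{m_j!}\Big)^s\le(2/e)^{sm_j}(2^sC)^l(l!)^s.$$
Thus $g$ is Gevrey of order $s$. Moreover $n_j^{1/d}\asymp m_j/r_j\asymp m_j^s$, so $D_j\asymp n^{1/(sd)}$.

In every case the perturbation tends to zero as $j_0\to\infty$. ∎

## E Positivity Forces Smoothness

We use two published results.

- **Polynomial reproduction** [Wen05, Chapter 3]. Suppose a finite subset of a ball is $h$-dense in it, where $h$ is a sufficiently small fraction of the radius, depending on $m$ and $d$. Then evaluation of polynomials of degree below $m$ at any point of the ball is a linear combination of evaluations at points of the set within distance $C_mh$. The weights have $\ell_1$ norm at most 2.
- **Harmonic coordinates** [DK81]. A $C^5$ metric is $C^\kappa$ in harmonic coordinates for every $\kappa<5$. If its Ricci tensor is $C^{\kappa-2}$ in these coordinates, for a non-integer $\kappa>2$, then the metric is $C^\kappa$ in them.

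*Proof of Theorem 8.* We may assume $\varepsilon<2/d$. Put $\eta=\varepsilon d/6$. Suppose that $g$ is $C^\kappa$ in a harmonic chart, for a non-integer $\kappa>3$. We show that it is $C^{\kappa'}$ for all $\kappa'<\kappa+\eta/2$. Since $\eta$ does not depend on $\kappa$, iteration proves the theorem. All estimates are locally uniform in the chart.

**Dense positive sets.** For small $r$, take $n=\lceil r^{-d(1+2\eta)}\rceil$. The sample is $r^{1+\eta}$-dense with probability tending to one, and $\lambda_n\le r^{\eta-2}$. By the hypothesis and Lemma 1(a), there is an $r^{1+\eta}$-dense finite set $Y$ on which $k_\lambda$ is positive semidefinite, for some $\lambda\in[r^{\eta-2}/2,\,r^{\eta-2}]$.

**Linearization.** For a symmetric tensor field $H$, define
$$IH(x,y)=\int_0^1H_{x+t(y-x)}(y-x,y-x)\,dt.$$
Fix $z$, and write $g=g_0+h$, where $g_0$ is the Taylor polynomial of degree $\lfloor\kappa\rfloor$ at $z$. Within distance $O(r)$ of $z$, we have $h=O(r^\kappa)$ and $\nabla h=O(r^{\kappa-1})$. Let $\rho_0$ be the distance of $g_0$.

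A squared distance is the minimum energy of a path on $[0,1]$. For $x,y\in B(z,10r)$, the difference $\rho^2-\rho_0^2$ therefore lies between the values of $\int h_\gamma(\dot\gamma,\dot\gamma)$ on the minimizers for $g$ and for $g_0$. By the geodesic equation, both minimizers are within $O(r^2)$ of the straight segment in $C^1$. Thus
$$\rho^2=\rho_0^2+Ih+O(r^{\kappa+3}),\qquad Ih=O(r^{\kappa+2}).$$

On this ball, $e^{-\lambda\rho_0^2}=1+O(r^\eta)$, and its derivatives of order $m$ are $O(\lambda^{m/2})$. Fix an integer $m\ge2(\kappa+3)/\eta$. Taylor expansion gives a polynomial $P(x,y)$ of degree below $m$ with
$$k_\lambda/\lambda=P-Ih+O(r^{\kappa+2+\eta}). \tag{6}$$

**Using positivity.** Call a finitely supported signed measure $u$ on $B(z,5r)$ *admissible* if it annihilates polynomials of degree below $m$ and has total variation $O(1)$. Write $\langle u,Fv\rangle=\iint F\,du\,dv$.

By polynomial reproduction, we can move $u$ to a measure $\tilde u$ on $Y$ that annihilates the same polynomials. Each atom moves by $O(r^{1+\eta})$, and $Ih$ has Lipschitz constant $O(r^{\kappa+1})$. Since $\langle\tilde u,k_\lambda\tilde u\rangle\ge0$, and since $Ig_0$ is a polynomial of degree below $m$, equation (6) yields
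$$\langle u,Ig\,u\rangle=\langle u,Ih\,u\rangle\le Cr^{\kappa+2+\eta}. \tag{7}$$

On a line we have $Ig(z+sa,z+ta)=(t-s)(F(t)-F(s))$, where $F'(t)=g_{z+ta}(a,a)$. Hence $\langle u,Ig\,u\rangle=0$ for every admissible $u$ supported on a line. Let $u,v$ be admissible measures on two lines through $z$. Applying (7) to $u+v$ and $u-v$ gives
$$|\langle u,Ig\,v\rangle|\le Cr^{\kappa+2+\eta}. \tag{8}$$

**From differences to derivatives.** Put $\delta=\eta/(8m)$ and $R=r^{1-\delta}$. For a test function $\phi$, let $\phi_R=R^{-d}\phi(\cdot/R)$ and $g_R=g*\phi_R$. Averaging (8) over translations shows that it also holds for $g_R$.

For $|a|,|b|\le2$, let $u,v$ be fixed finite-difference formulas for $(r\partial_a)^m$ and $(r\partial_b)^m$ at $z$. We take their nodes on $[z,z+ra]$ and $[z,z+rb]$, and make them exact below degree $m'$, where $m'>\max\{2m,(\kappa+3)/\delta\}$. Derivatives of $Ig_R$ of order $m'$ are $O(R^{-m'})$, so the discretization error is $O((r/R)^{m'})=O(r^{\kappa+3})$. Consequently,
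$$\big|(a\cdot\partial_x)^m(b\cdot\partial_y)^mIg_R(z,z)\big|\le Cr^{\kappa+2+\eta-2m}\le CR^{\kappa+2+\eta/2-2m}.$$

Define
$$W_{a,b}H=\partial_b^2H(a,a)+\partial_a^2H(b,b)-2\partial_a\partial_bH(a,b).$$
By the beta integral, the coefficient of $s^mt^m$ in the Taylor expansion of $IH(z+sa,z+tb)$ is $\partial_a^{m-2}\partial_b^{m-2}W_{a,b}H(z)/(2m-1)!$. Applying the preceding bound with $\partial^\alpha\phi$ in place of $\phi$, we obtain
$$\big|\partial^\alpha\partial_a^{m-2}\partial_b^{m-2}W_{a,b}\,g_R\big|\le CR^{\kappa+2+\eta/2-2m-|\alpha|}. \tag{9}$$

**Regularity of the curvature.** For $|a|,|b|,|e|\le1$, expand
$$(\partial_e+s\partial_a)^{m-2}(\partial_e+t\partial_b)^{m-2}W_{e+sa,\,e+tb}=\sum_{i,j}s^it^jF_{ij}.$$
By interpolation in $s,t\in[0,1]$, each $\partial^\alpha F_{ij}g_R$ obeys the bound in (9). The coefficient of $s^2t^2$ in $W_{e+sa,e+tb}$ is $W_{a,b}$. Dividing the symbols as formal power series in $s,t$ gives the operator identity
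$$\partial_e^{2m}W_{a,b}=\sum_{0\le i,j\le2}\binom{2-m}i\binom{2-m}j\,\partial_a^i\partial_b^j\partial_e^{4-i-j}F_{2-i,\,2-j}.$$
The operators $\partial_e^{2m}$ span all derivatives of order $2m$. So, with $f=W_{a,b}\,g$ and $\gamma=\kappa-2+\eta/2$, we have $|f*(\partial^\alpha\phi)_R|\le CR^\gamma$ for every test function $\phi$ and every $|\alpha|=2m$.

Choose $\phi$ with integral one and vanishing moments of orders $1,\dots,2m-1$. Then $\phi-\phi_2$ is a sum of derivatives of order $2m$ of test functions. Hence $\|f*(\phi_R-\phi_{2R})\|_{C^l}\le C_lR^{\gamma-l}$ for all integers $l\ge0$. Interpolating and summing over dyadic $R$ shows that $f$ is $C^{\gamma'}$ for all $\gamma'<\gamma$.

The curvature tensor satisfies $\mathrm{Rm}(a,b,a,b)=-\frac12W_{a,b}\,g+Q(g,\partial g)$, where the last term is $C^{\kappa-1}$. These values determine the whole tensor by polarization, so the Ricci tensor is $C^{\gamma'}$. By [DK81], $g$ is $C^{\gamma'+2}$ for all non-integer $0<\gamma'<\gamma$. This is the required gain. ∎
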